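# Optimal One-Pass Pruning and Its Gap to One-Bit Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic path-following algorithms quantize and prune a neuron by the same one-pass recursion. We ask whether the two tasks are equally hard for one-pass algorithms. For every set of admissible data columns and every error norm, we determine the optimal tradeoff between sparsity and error to within a factor $2e$. It is given by a Cheeger-type constant, and a simple unbiased algorithm attains it. The same constant bounds the error of every one-pass one-bit quantizer from below. It follows that, up to absolute constants, quantization is never easier than pruning and is harder by at most a factor $\sqrt{\log m}$, where $m$ is the number of data points. This gap occurs for the entrywise error and never for the Euclidean error.

## 1. Introduction

Post-training compression replaces a neuron $w\in\mathbb R^N$ by a vector $q$ with $Xq\approx Xw$, where $X\in\mathbb R^{m\times N}$ holds calibration data. Quantization restricts the entries of $q$ to a small alphabet, and pruning asks that most of them vanish. Path-following methods [13, 21, 22] read the weights $w_t$ and columns $X_t$ once, in order, and choose each $q_t$ to offset the error accumulated so far.

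H. Zhang and Saab [20] placed both tasks in one recursion of this kind. Adapting [2], they dominate the accumulated error by a Gaussian vector in the convex order. For weights bounded by $K$, this gives both tasks an entrywise error of order $K\sqrt{C\log N}\max_t|X_t|$, where $C\ge1$ is a scaling parameter. Their pruning guarantee does not count the surviving weights, and they give no lower bounds. This suggests two questions. How many weights must a one-pass algorithm keep? And is the common error bound a feature of the two tasks, or only of the method?

We answer both for an arbitrary error norm and an arbitrary set $V$ of admissible columns. Let $\mathsf P$ be the least constant such that a one-pass algorithm can guarantee error $\varepsilon$ while keeping $\mathsf P\|w\|_1/\varepsilon$ weights on average. Let $\mathsf Q$ be the least expected error of a one-pass quantizer from $[-1,1]$ to $\{-1,1\}$. Let

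$$\mathfrak h=\inf_f\,\sup_{v\in V}\ \tfrac12\int|\partial_vf|,$$

where $f$ ranges over log-concave probability densities on the unit ball of the norm. Theorems 4.2 and 5.1 state that

$$\frac{\mathfrak h}{e}\le\mathsf P\le2\mathfrak h,\qquad\qquad \frac{\mathsf P}{96}\le\mathsf Q\le C_0\sqrt{\log(2m)}\,\mathsf P,$$

where $C_0$ is absolute. Both ends of the second estimate are attained up to constants. In the setting of [20], our algorithm keeps an expected fraction at most $\nu$ of the weights. Its entrywise error is at most $\sqrt{2\pi}K\max_t|X_t|/\nu$ with probability one.

The closest earlier work is that of Smirnov and Vershynin [18]. They confine a walk with independent random signs to a convex body by discarding steps, and they bound the number of discards by the Fisher information of a stationary density. This can be read as pruning randomly signed weights. Their lower bound is one-dimensional. Stationary walks were used earlier in [11], and a related coupling appears in [7]. Guo, Fang and Lu [6] introduced small directional variation as a sufficient condition for offline vector balancing in their proof of the Komlós conjecture. Offline, balancing is known to imply sparsification [17]. Online balancing has optimal worst-case bounds for the Euclidean ball [1, 8], and bounds by a factorization norm with logarithmic losses [15]. A comparison of pruning and quantization at equal storage is given in [9].

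Our algorithm adapts the stationary approach to arbitrary weights. The main contribution is the converse: the existence of any good one-pass algorithm forces the existence of a density with small directional variation. We know of no earlier converse of this kind for general columns and norms.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 proves the characterization of $\mathsf P$. Sections 5, 6 and 7 treat one-bit quantization, explicit pruning bounds, and the combination of the two tasks.

## 2. Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^m$ with open unit ball $B$, and write $|\cdot|$ for the Euclidean norm. The number of nonzero entries of $q$ is $\|q\|_0$, and $G_\Gamma$ is a centered Gaussian vector with covariance $\Gamma$.

A *dictionary* is a nonempty bounded set $V\subset\mathbb R^m\setminus\{0\}$. An *input* is a finite sequence of pairs $(w_t,X_t)\in\mathbb R\times V$, fixed in advance. Columns may repeat. A *one-pass algorithm* outputs $q_t\in\mathbb R$ as a measurable function of a random seed and the first $t$ pairs. Its accumulated error is

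$$u_t=\sum_{j\le t}(w_j-q_j)X_j .$$

On a single layer, Algorithm 2 of [20] is one-pass for every choice of stochastic operator and scaling parameter.

For a log-concave probability density $f$ and $v\neq0$, put

$$a_v(f)=|v|\int_{v^\perp}\sup_{s\in\mathbb R}f(y+sv)\,dy .$$

Since $f$ is unimodal on lines, $a_v(f)$ is half the total variation of $\partial_vf$. It is unchanged when the same invertible linear map is applied to $v$ and to the law of $f$. For $v\in\mathbb R^m\setminus\{0\}$, [6, Lemma 2.4] states that

$$a_v(f)\le\sqrt{\pi/2}\;\frac{|v|}{R}\qquad\text{for}\quad f(z)=R^{-m}\prod_{i=1}^m\cos^2\Big(\frac{\pi z_i}{2R}\Big)\ \text{ on }(-R,R)^m. \tag{1}$$

This density is log-concave. We also use two standard facts: log-concave densities are bounded and decay exponentially, and their marginals are log-concave (Prékopa's theorem [16]).

## 3. Chord Following Compression

The algorithm maintains a state $z_t=z_0+u_t$ whose law is a prescribed log-concave density $f$. Setting $q_t=0$ moves the state by $w_tX_t$. We allow this move whenever the state stays on a random chord under the graph of $f$, drawn as in slice sampling [14]. Otherwise we choose $q_t$ so that the state wraps around to the other end of the chord.

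> **Algorithm 1.** Chord Following Compression
>
> **Parameter:** a log-concave probability density $f$.
>
> Draw $z_0\sim f$. For $t=1,2,\dots$:
>
> 1. Draw $\lambda_t$ uniformly from $(0,f(z_{t-1}))$.
> 2. Let $\alpha_t$ and $\ell_t$ be the left endpoint and the length of the interval $\{s: f(z_{t-1}+sX_t)>\lambda_t\}$.
> 3. Output $q_t=\ell_t\lfloor (w_t-\alpha_t)/\ell_t\rfloor$.
> 4. Set $z_t=z_{t-1}+(w_t-q_t)X_t$.

Step 2 is a one-dimensional search. For the density in (1), each evaluation takes $O(m)$ operations.

## 4. Theoretical analysis

### 4.1. Main Theorem

**Definition 4.1.** The *pruning constant* $\mathsf P$ is the infimum of all $P$ for which some one-pass algorithm satisfies, on every input,

$$\max_t\|u_t\|\le1\ \text{ almost surely},\qquad \mathbb E\|q\|_0\le P\|w\|_1 .$$

The *variation constant* is $\mathfrak h=\inf_f\sup_{v\in V}a_v(f)$, taken over log-concave probability densities that vanish outside $B$.

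By scaling, error $\varepsilon$ corresponds to $P\|w\|_1/\varepsilon$ surviving weights. Likewise, replacing $B$ by $rB$ replaces $\mathfrak h$ by $\mathfrak h/r$. If $f$ is uniform on a convex set, then $2a_v(f)$ is its directional perimeter divided by its volume. Thus $\mathfrak h$ is an analogue of the Cheeger constant, as in [6].

**Theorem 4.2.** *For every norm and every dictionary,*

$$\mathfrak h/e\le\mathsf P\le2\mathfrak h .$$

*Proof.* Let $a>\mathfrak h$, and choose $f$ on $\frac12B$ with $\sup_{v\in V}a_v(f)\le2a$. By Lemma 4.3, Algorithm 1 has $\|u_t\|=\|z_t-z_0\|\le1$ and $\mathbb E\|q\|_0\le2a\|w\|_1$. The lower bound is Lemma 4.6. ∎

The factor $2$ is attained for $m=1$ and $V=\{1\}$. There $\mathfrak h=1/2$, and a first weight larger than $1$ must be kept.

### 4.2. Technical Lemmas

**Lemma 4.3.** *Run Algorithm 1 on a fixed input. Then:*

*a. $z_t$ has density $f$, and $u_t=z_t-z_0$.*

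*b. $\mathbb Eq_t=w_t$ and $\mathbb E|q_t|=|w_t|$.*

*c. $\mathbb E[1/\ell_t]\le a_{X_t}(f)$ and $\mathbb P(q_t\ne0)\le|w_t|\,a_{X_t}(f)$.*

*d. The covariance $\Sigma$ of $f$ satisfies $vv^\top\preceq12\,a_v(f)^2\,\Sigma$ for every $v\ne0$.*

*Proof.* Assume $z_{t-1}\sim f$. Put $v=X_t$ and write $z_{t-1}=y+sv$ with $y\in v^\perp$. The triple $(y,s,\lambda_t)$ has density $|v|\,\mathbf 1\{0<\lambda<f(y+sv)\}$. Let $\ell(y,\lambda)$ be the length of the chord $\{s:f(y+sv)>\lambda\}$. Then $(y,\lambda_t)$ has density $|v|\ell(y,\lambda)$, and given this pair, $s$ is uniform on the chord.

The update adds $w_t$ to $s$ modulo the length of the chord. This preserves the uniform law, which proves (a).

Given the chord, $U=-\alpha_t/\ell_t$ is uniform on $[0,1)$ and $q_t=\ell_t\lfloor w_t/\ell_t+U\rfloor$. So $q_t$ is the unbiased rounding of $w_t$ to a neighboring point of $\ell_t\mathbb Z$. This gives (b), and it shows that $q_t\ne0$ with conditional probability $\min\{1,|w_t|/\ell_t\}$. Part (c) now follows from

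$$\mathbb E[1/\ell_t]=|v|\int_{v^\perp}\int_0^\infty\mathbf 1\{\ell(y,\lambda)>0\}\,d\lambda\,dy\le a_v(f).$$

Finally, given the chord, $z_{t-1}$ has covariance $\ell_t^2vv^\top/12$. Hence $\Sigma\succeq\mathbb E[\ell_t^2]\,vv^\top/12$. Jensen's inequality gives $\mathbb E\ell_t^2\ge a_v(f)^{-2}$, which proves (d). ∎

The lower bounds use an operation that flattens a density in one direction. It is a geometric-mean update in the spirit of the Blahut–Arimoto algorithm [5]. For $0<\theta<1$, define

$$\bar f_v(z)=\int_{\mathbb R}f(z+sv)\,ds,\qquad M=\int f^{1-\theta}\bar f_v^{\,\theta},\qquad T_{v,\theta}f=\frac{f^{1-\theta}\bar f_v^{\,\theta}}{M}.$$

**Lemma 4.4.** *If $f$ is a log-concave probability density, then so is $T_{v,\theta}f$, and*

$$M\le\frac{a_v(f)^{-\theta}}{1-\theta}.$$

*Proof.* By Prékopa's theorem, $f^{1-\theta}\bar f_v^{\,\theta}$ is log-concave. For $y\in v^\perp$ and $r\ge0$, let

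$$g(y,r)=\sup_s\,\min\{f(y+sv),\,f(y+(s+r)v)\}.$$

Minima and partial suprema preserve log-concavity, so $g$ is log-concave.

For $\lambda>0$, the set $\{r:g(y,r)>\lambda\}$ consists of the distances between points of the interval $\{s:f(y+sv)>\lambda\}$. The two sets therefore have equal length, so $g(y,\cdot)$ is a rearrangement of $s\mapsto f(y+sv)$. It follows that

$$\phi(r)=|v|\int_{v^\perp}g(y,r)\,dy$$

is a probability density on $[0,\infty)$. It is log-concave by Prékopa's theorem, and $\phi(0)=a_v(f)$.

Since $|v|\int_{v^\perp}\bar f_v=1$, Hölder's inequality gives

$$M=\int_0^\infty|v|\int_{v^\perp}g(y,r)^{1-\theta}\bar f_v(y)^\theta\,dy\,dr\le\int_0^\infty\phi(r)^{1-\theta}\,dr .$$

By log-concavity, $\phi(r)^{1-\theta}\le\phi(0)^{-\theta}\phi((1-\theta)r)$. Integrating in $r$ completes the proof. ∎

The next lemma relates this operation to a random displacement along $v$. All densities involved are bounded, so the expected logarithms exist in $[-\infty,\infty)$.

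**Lemma 4.5.** *Let $f$ be a log-concave probability density such that $\{f>0\}$ is open. Let $z$ be an $\mathcal F$-measurable random point of this set. Suppose that, given $\mathcal F$, the real random variable $S$ has a density bounded by $b$, where $b$ is $\mathcal F$-measurable and integrable. Let $\eta$ be a Bernoulli$(\theta)$ variable independent of $(\mathcal F,S)$. Then*

$$\mathbb E\log f(z+\eta Sv)\le\mathbb E\log T_{v,\theta}f(z)+\theta\log\frac{\mathbb Eb}{a_v(f)}-\log(1-\theta).$$

*Proof.* We have $\bar f_v(z)>0$ and $\mathbb E[f(z+Sv)\mid\mathcal F]\le b\,\bar f_v(z)$. Jensen's inequality, applied to the ratio $f(z+Sv)/\bar f_v(z)$, yields

$$\mathbb E\log f(z+Sv)\le\mathbb E\log\bar f_v(z)+\log\mathbb Eb .$$

Averaging over $\eta$, we obtain

$$\mathbb E\log f(z+\eta Sv)\le\mathbb E\log\big(f^{1-\theta}\bar f_v^{\,\theta}\big)(z)+\theta\log\mathbb Eb .$$

The first term on the right equals $\mathbb E\log T_{v,\theta}f(z)+\log M$. Now apply Lemma 4.4. ∎

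To build a hard input, we repeatedly flatten a density in a direction of large variation. We then present these directions to the algorithm in reverse order.

**Lemma 4.6.** *Suppose a one-pass algorithm satisfies $\max_t\|u_t\|\le1$ almost surely and $\mathbb E\|q\|_0\le P\|w\|_1+A$ on every input, for some constant $A$. Then $P\ge\mathfrak h/e$.*

*Proof.* Fix $\delta,H>0$, $\theta\in(0,1)$, an integer $n\ge1$, and $0<a<\mathfrak h/(1+2\delta)$. Choose $\tau>0$ with $n\tau\sup_{v\in V}\|v\|<\delta$.

*The directions.* Let $f_0$ be uniform on $(1+2\delta)B$. Given $f_k$, choose $v_k\in V$ with $a_{v_k}(f_k)>a$, and set $f_{k+1}=T_{v_k,\theta}f_k$. Each $f_k$ is log-concave and is positive exactly on $(1+2\delta)B$. The choice of $v_k$ is therefore possible by the definition of $\mathfrak h$.

*The input.* The rounds are $k=n-1,\dots,0$, in that order. In round $k$, draw independently a Bernoulli$(\theta)$ variable $\eta_k$ and an integer $J_k$ with

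$$\mathbb P(J_k=j)=p(1-p)^j\quad(j\ge0),\qquad p=\frac{\tau}{H+\tau}.$$

If $\eta_k=1$, present $J_k$ copies of the pair $(\tau,v_k)$. Otherwise present nothing. This input is independent of the seed, and $\mathbb E\|w\|_1=n\theta H$. For the analysis only, draw further independent variables: $\xi$ uniform on $\delta B$, and $U_k$ uniform on $[0,1)$ in each round.

*One round.* Let $\mathcal F_k$ be generated by the seed, by $\xi$, and by the variables of the rounds before round $k$. It determines the answers $q^{(1)},q^{(2)},\dots$ that the algorithm would now give to an unending run of $(\tau,v_k)$. Put

$$D_j=j\tau-\sum_{i\le j}q^{(i)},\qquad S_k=D_{J_k}+\tau U_k .$$

Split $\{0,1,2,\dots\}$ into segments, starting one at $0$ and one at each $i$ with $q^{(i)}\ne0$. Within a segment, the intervals $[D_j,D_j+\tau)$ are disjoint and the probabilities $\mathbb P(J_k=j)$ decrease. So the segment starting at $i$ contributes at most

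$$\mathbb P(J_k=i)/\tau\le\mathbb P(J_k\ge i)/H$$

to the conditional density of $S_k$ at any point. This density is therefore bounded by

$$b_k=\frac{1+\kappa_k}{H},\qquad\text{where}\quad\kappa_k=\sum_{i:\,q^{(i)}\neq0}\mathbb P(J_k\ge i).$$

The expected number of nonzero outputs in round $k$ is $\theta\,\mathbb E\kappa_k$. The sparsity hypothesis thus gives

$$\frac1n\sum_{k=0}^{n-1}\mathbb Eb_k\le\bar b:=P+\frac1H+\frac{A}{n\theta H}. \tag{2}$$

*Summing the rounds.* Set $z_n=\xi$ and $z_k=z_{k+1}+\eta_kS_kv_k$. Then $z_k$ differs from the accumulated error after round $k$ by $\xi+\tau\sum_{j\ge k}\eta_jU_jv_j$. Hence $z_k\in(1+2\delta)B$ almost surely.

Let $\Lambda_k=\mathbb E\log f_k(z_k)$. Lemma 4.5 gives

$$\Lambda_k\le\Lambda_{k+1}+\theta\log(\mathbb Eb_k/a)-\log(1-\theta).$$

At the two ends,

$$\Lambda_0=-\log\operatorname{vol}((1+2\delta)B),\qquad \Lambda_n\le\log\mathbb Ef_n(\xi)\le-\log\operatorname{vol}(\delta B).$$

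Chaining these inequalities, and using (2) with the concavity of the logarithm, we find

$$-m\log(2+1/\delta)\le n\theta\log(\bar b/a)-n\log(1-\theta).$$

Equivalently,

$$\bar b\ge a\,(1-\theta)^{1/\theta}\,(2+1/\delta)^{-m/(n\theta)} .$$

Let $n,H\to\infty$, then $a\uparrow\mathfrak h/(1+2\delta)$, and finally $\theta,\delta\to0$. This gives $P\ge\mathfrak h/e$. ∎

**Remark 1.** The hard input distribution does not depend on the algorithm, and no restriction is placed on memory, running time or bias. The bound concerns the worst case over inputs with columns in $V$. It does not apply to methods that see the whole input in advance or revise earlier outputs.

## 5. One-bit Quantization

Let $\mathsf Q$ be the infimum of all $D$ for which some one-pass algorithm with outputs in $\{-1,1\}$ satisfies $\max_t\mathbb E\|u_t\|\le D$ on every input with $\|w\|_\infty\le1$. This asks only for a bound in expectation at each time, whereas $\mathsf P$ asks for an almost sure bound at all times.

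**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*a. For every norm and every dictionary, $\mathsf P/96\le\mathsf Q\le C_0\sqrt{\log(2m)}\,\mathsf P$.*

*b. For the Euclidean norm and every dictionary, $\mathsf Q\le85\,\mathsf P$.*

*c. For the $\ell_\infty$ norm, $V=\{v:|v|=1\}$ and $m\ge4$, we have $\mathsf P\le\sqrt{2\pi}$ and $\mathsf Q\ge c_0\sqrt{\log m}$.*

### 5.1. Choice of quantizer

The upper bounds use two known results.

* **Online signing** (Aden-Ali [1, Theorem 1]). There is an online algorithm that assigns signs to any fixed sequence of vectors of Euclidean norm at most one so that each signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors.
* **Gaussian comparison** ([3, Theorem 1.2], combining Bizeul and Klartag [4] with the third-moment bound in [10]). If $m\ge2$ and $Z$ is a centered log-concave vector in $\mathbb R^m$ with covariance $\Sigma\succ0$, then $\mathbb E\|G_\Sigma\|\le C_1\sqrt{\log m}\;\mathbb E\|Z\|$ for every norm, with $C_1$ absolute.

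Suppose $\Gamma\succ0$ and $vv^\top\preceq\Gamma$ for all $v\in V$. Applying the first result to the vectors $\Gamma^{-1/2}v$ gives a signer whose prefix sums have expected norm at most $D=3\,\mathbb E\|G_\Gamma\|$.

We turn it into a quantizer by the bitwise rounding of [12], using one independent signer for each level $j\ge1$. Round $(1+w_t)/2$ down to a multiple of $2^{-t}$. For $j=t,\dots,1$, if the current value is an odd multiple of $2^{-j}$, send $X_t$ to signer $j$ and subtract $2^{-j}$ times the returned sign. The final value $x_t$ lies in $\{0,1\}$, and we output $q_t=2x_t-1$.

The sequence sent to signer $j$ depends only on the input and the signers above level $j$, so its guarantee applies. Summing over the levels and adding the truncation errors gives

$$\mathbb E\|u_t\|\le2D+2\sup_{v\in V}\|v\|. \tag{3}$$

Testing $G_\Gamma$ against a norming functional of $v$ shows that $\|v\|\le\sqrt{\pi/2}\;\mathbb E\|G_\Gamma\|$. Hence

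$$\mathsf Q\le9\,\mathbb E\|G_\Gamma\|. \tag{4}$$

### 5.2. Error analysis

The lower bound needs only $20m$ weights. After scaling by $K$, it also covers the infinite alphabets of [20].

**Proposition 1.** *Let the elements of $\mathcal A\subset\mathbb R$ be at least $2$ apart. Suppose a one-pass algorithm with outputs in $\mathcal A$ satisfies $\max_t\mathbb E\|u_t\|\le D$ on all inputs of length at most $20m$ with $\|w\|_\infty\le1$. Then $D\ge\mathfrak h/48$.*

*Proof.* Suppose $0<D<\mathfrak h/48$. Put $r=8D$ and $n=20m$, and start from the probability density

$$f_0(z)=\frac{e^{-m\|z\|/r}}{m!\,(r/m)^m\operatorname{vol}(B)} .$$

Given $f_k$, define $f_{k+1}$ as follows.

*Type I: $\int_{rB}f_k\ge1/2$.* The normalized restriction $g$ of $f_k$ to $rB$ is log-concave and satisfies $g\le2f_k$. Hence

$$\sup_{v\in V}a_v(f_k)\ge\tfrac12\sup_{v\in V}a_v(g)\ge\frac{\mathfrak h}{2r}>3 .$$

Choose $v_k\in V$ with $a_{v_k}(f_k)>3$, and set $f_{k+1}=T_{v_k,1/2}f_k$.

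*Type II: $\int_{rB}f_k<1/2$.* Set $f_{k+1}(z)=f_k(z)e^{-\|z\|/r}/M_k$. The normalizing constant satisfies $M_k\le(1+e^{-1})/2<e^{-3/8}$.

All these densities are log-concave and everywhere positive. Play the rounds in the order $k=n-1,\dots,0$. In a round of type I, with probability $1/2$ present one pair $(w,v_k)$, with $w$ uniform on $[-1,1)$. In a round of type II, present nothing.

Let $\xi$ be uniform on $DB$ and independent of everything else. Put $z_n=\xi$, and let $z_k$ be $\xi$ plus the accumulated error after round $k$. Then $\mathbb E\|z_k\|\le2D=r/4$. As before, let $\Lambda_k=\mathbb E\log f_k(z_k)$.

In a round of type I, condition on the seed, on $\xi$ and on the earlier rounds. The output is then a function $q(w)\in\mathcal A$. The intervals $[-1,1)-q$, for $q\in\mathcal A$, are disjoint, so $w-q(w)$ has density at most $1/2$. Lemma 4.5 gives

$$\Lambda_k\le\Lambda_{k+1}+\tfrac12\log\tfrac16+\log2\le\Lambda_{k+1}-\tfrac18 .$$

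In a round of type II we have $z_k=z_{k+1}$, so

$$\Lambda_k=\Lambda_{k+1}+\mathbb E\|z_k\|/r+\log M_k\le\Lambda_{k+1}-\tfrac18 .$$

Thus $\Lambda_0\le\Lambda_n-5m/2$. On the other hand, $m!\le m^m$ gives $\Lambda_0\ge-m/4-\log\operatorname{vol}(rB)$, and Jensen's inequality gives $\Lambda_n\le-\log\operatorname{vol}(DB)$. Together these force $5/2\le1/4+\log8$, which is false. ∎

*Proof of Theorem 5.1.* Proposition 1 and Theorem 4.2 give $\mathsf Q\ge\mathfrak h/48\ge\mathsf P/96$.

For the upper bounds, let $a>\mathfrak h$, and let $Z$ have a log-concave density $f$ on $B$ with $\sup_{v\in V}a_v(f)\le a$. Write $\Sigma$ for its covariance. By Lemma 4.3(d), we may take $\Gamma=12a^2\Sigma$ in (4), so

$$\mathsf Q\le9\sqrt{12}\;a\;\mathbb E\|G_\Sigma\| .$$

For the Euclidean norm, $\mathbb E|G_\Sigma|\le\sqrt{\operatorname{tr}\Sigma}\le1$. After rescaling, this also covers every norm when $m=1$. For $m\geq2$ and any norm, the Gaussian comparison applied to $Z-\mathbb EZ$ gives $\mathbb E\|G_\Sigma\|\le2C_1\sqrt{\log m}$. Letting $a\downarrow\mathfrak h$ and using $\mathfrak h\le e\mathsf P$ proves (a) and (b).

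In (c), the bound on $\mathsf P$ follows from (1) and Theorem 4.2. For $\mathsf Q$, we repeat the sign-guessing argument of [8] in $d=\lfloor m/2\rfloor$ disjoint coordinate planes. Take all weights equal to zero, and let $k=\lfloor\log_2d\rfloor$. In each plane in turn, draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Present unit vectors $X_1,\dots,X_k$ of that plane, where $X_i$ is determined by $\sigma_1,\dots,\sigma_{i-1}$ and is orthogonal to $\sum_{j<i}\sigma_jX_j$.

Given the seed and the earlier planes, the outputs agree with all $k$ signs with probability $2^{-k}\ge1/d$. When they do, the error in that plane has Euclidean norm $\sqrt k$. This happens in some plane with probability at least $1-1/e$. Hence $\mathsf Q\ge(1-1/e)\sqrt{k/2}$. ∎

**Remark 2.** Proposition 1 also applies to online vector balancing against an oblivious adversary. Suppose a signer keeps the expected norm of each prefix sum at most $D$ on all sequences of at most $20m$ vectors from $V$. Then $D\ge\sup_{v\in V}\|v\|$, so (3) gives a quantizer with error at most $4D$. Therefore $D\ge\mathfrak h/192$, for every $V$ and every norm.

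## 6. Pruning

We now make Theorem 4.2 explicit for the two error norms considered in [20].

### 6.1. Choice of $f$ for Pruning

For entrywise error $\varepsilon$, we take the density (1) with $R=\varepsilon/2$. This choice requires no knowledge of the data.

For the Euclidean error, we choose $\Gamma\succ0$ with $vv^\top\preceq\Gamma$ for all $v\in V$. Working in an orthonormal eigenbasis of $\Gamma$, we take the image under $\Gamma^{1/2}$ of the density (1) with $R=1$.

### 6.2. Error analysis

**Proposition 2.** *Let $X\in\mathbb R^{m\times N_0}$ have nonzero columns, let $W\in\mathbb R^{N_0\times N_1}$, and let $\rho$ be a 1-Lipschitz activation function. Fix $\varepsilon>0$. Applying Algorithm 1 to each column of $W$, with the first choice of $f$, gives a matrix $Q$ with $\mathbb EQ=W$ and*

$$\max_{i,j}|\rho(XW)_{ij}-\rho(XQ)_{ij}|\le\varepsilon\ \text{ almost surely},\qquad \mathbb P(Q_{tj}\neq0)\le\frac{\sqrt{2\pi}\,|W_{tj}|\,|X_t|}{\varepsilon}.$$

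*Proof.* All states lie in $(-\varepsilon/2,\varepsilon/2)^m$, so Lemma 4.3(a) bounds every entry of $XW-XQ$ by $\varepsilon$. Applying $\rho$ does not increase these differences. The other claims follow from Lemma 4.3(b), (c) and (1). ∎

If $|W_{tj}|\le K$, the choice $\varepsilon=\sqrt{2\pi}K\max_t|X_t|/\nu$ gives the bound stated in the introduction. The product $|W_{tj}||X_t|$ that controls survival is the pruning score of Wanda [19].

**Proposition 3.** *For the Euclidean norm, let*

$$\gamma(V)=\inf\big\{\sqrt{\operatorname{tr}\Gamma}\ :\ \Gamma\succ0,\ \ vv^\top\preceq\Gamma\text{ for all }v\in V\big\}.$$

*Then $\gamma(V)/(e\sqrt{12})\le\mathsf P\le\sqrt{2\pi}\,\gamma(V)$.*

*Proof.* A density on $B$ has covariance of trace at most one, so Lemma 4.3(d) gives $\gamma(V)\le\sqrt{12}\,\mathfrak h$. The second density of Section 6.1 vanishes outside $\sqrt{\operatorname{tr}\Gamma}\,B$. By (1), it has $a_v(f)\le\sqrt{\pi/2}\,|\Gamma^{-1/2}v|\le\sqrt{\pi/2}$ for $v\in V$. Hence $\mathfrak h\le\sqrt{\pi/2}\,\gamma(V)$. Now apply Theorem 4.2. ∎

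For a finite dictionary and the Euclidean error, one semidefinite program therefore determines both $\mathsf P$ and $\mathsf Q$ up to absolute constants.

## 7. Quantization with pruning

Algorithm 1 outputs real numbers, so the gap in Theorem 5.1(c) might seem to come from unlimited precision. In fact, the optimal pruning rate can be reached, up to a constant factor, with a bounded average number of bits per surviving weight.

### 7.1. Choice of chords for Quantization with Pruning

Fix $a>\mathfrak h$ and $\varepsilon>0$, and put $\Delta=\varepsilon/(4a)$. Choose a log-concave density $f$ on $(\varepsilon/4)B$ with $\sup_{v\in V}a_v(f)\le1/\Delta$. As in [20], we compose a pruning stage with a quantization stage.

The first stage is Algorithm 1. We denote its outputs by $w'_t$.

The second stage has an independent state of law $f$. It processes $(w'_t,X_t)$ by Algorithm 1, with one change. Starting from its left endpoint, cut the chord into as many cells of length $\Delta$ as fit. Cut the remainder according to its binary expansion, into at most one cell of each length $2^{-j}\Delta$, $j\ge1$. In Step 3, use the cell containing the current state in place of the whole chord. We denote the output by $q_t$.

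### 7.2. Error analysis

**Proposition 4.** *Let $s=4a\|w\|_1/\varepsilon$. The two-stage algorithm is one-pass and unbiased, and it satisfies*

$$\max_t\|u_t\|\le\varepsilon\ \text{ almost surely},\qquad\mathbb E\|q\|_0\le s .$$

*Given $\Delta$, the nonzero values of $q$ can be stored exactly in at most $8s$ bits in expectation, not counting their positions.*

*Proof.* Condition on the first stage. Given its chord and its cell, the second state is uniform on that cell, and the update preserves this law. So parts (a) and (b) of Lemma 4.3 hold for the second stage. The length $\ell_t$ of the whole chord still satisfies $\mathbb E[1/\ell_t]\le1/\Delta$.

Each stage therefore contributes error at most $\varepsilon/2$, and $q_t=0$ almost surely whenever $w'_t=0$. Averaging over the first stage gives

$$\mathbb Eq_t=w_t,\qquad\mathbb E\|q\|_1=\|w\|_1=s\Delta,\qquad\mathbb E\|q\|_0\le\mathbb E\|w'\|_0\le s .$$

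Let $2^{-j_t}\Delta$ be the length of the cell used at time $t$, so that $q_t\in2^{-j_t}\Delta\mathbb Z$. For $j\ge1$, a chord has at most one cell of length $2^{-j}\Delta$. Thus, conditionally on the first stage,

$$\mathbb P(j_t=j)\le2^{-j}\Delta\,\mathbb E[1/\ell_t]\le2^{-j},\qquad\text{and so}\quad\mathbb Ej_t\le2 .$$

To store a nonzero $q_t$, write its sign, then $\lfloor|q_t|/\Delta\rfloor$ and $j_t$ in unary, then the $j_t$ fractional binary digits of $|q_t|/\Delta$. This takes at most $3+2j_t+|q_t|/\Delta$ bits. Summing over the indices with $w'_t\ne0$ gives an expected total of at most $7s+s$. ∎
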